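\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\bw}{\bar{\mathbf{w}}}

\title{\bfseries Generalization of Ridge Readouts via the Normal Equations:\\
A Short Proof for Fixed Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

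\begin{document}
\maketitle

\begin{abstract}
Moakher, Tiomoko, Louart and Liao obtained the asymptotic test error of a ridge
readout trained on an arbitrary fixed representation with concentrated features.
We give a short, self-contained proof of their theorem. We multiply the normal
equations by a suitable affine function of the estimator and remove one training
sample. The result is a linear equation for the risk, whose solution gives both
the bias and the variance. The argument needs no deterministic equivalent for
the resolvent matrix or for a product of resolvents, and no Hanson--Wright
inequality. Its only random matrix input is the limit of two scalar quadratic
forms, which we also prove directly.
\end{abstract}

\section{Introduction}

Many learning systems pass their input through a frozen map and train only a
linear layer on top. Random features \cite{RR} and echo state networks
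\cite{Jaeger} are standard examples. When the number of features is comparable
to the number of samples, these models have a nontrivial test error that can
still be computed exactly.

Moakher, Tiomoko, Louart and Liao \cite[Theorem 1]{MTLL} carried out this
computation for any representation whose output is a concentrated random vector.
The features need not be centered or have independent coordinates, and the
target need not be linear in the features. Their answer has a simple form: it is
the risk of a \emph{population} ridge predictor with a larger penalty, divided
by a scalar $1-\alpha$.

Their proof expands the risk into traces. The hardest trace contains two
resolvents and a double sum over the training set, and is treated by removing
two samples and estimating the resulting terms one by one. This uses the
Hanson--Wright inequality, operator norm bounds on the data matrices, and two
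quoted deterministic equivalents, of first and second order. The factor
$1/(1-\alpha)$ comes from the second of these.

\paragraph{Our approach.}
We do not expand the risk. We write the difference between the risks of the
trained and population predictors as an inner product of two affine functions of
the estimator. The normal equations turn this inner product into an expression
involving a single training sample, and removing that sample gives
\[
  \text{risk}\;=\;\text{risk of the population predictor}\;+\;\alpha\cdot\text{risk}\;+\;o(1).
\]

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof of the risk formula (Theorem~\ref{thm:main}).}
Only one sample is ever removed, and no expression with two resolvents has to be
evaluated. The tools are the Sherman--Morrison formula and the Cauchy--Schwarz
inequality.
\item \textbf{One statement for bias and variance (Proposition~\ref{prop:key}).}
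We treat any bounded target, with error $O(N^{-1/2})$. The variance is the case
of a random sign, and the bias follows by truncation.
\item \textbf{The condition on the signal (Remark~\ref{rem:sharp}).}
Uniform integrability of the squared signal is enough, whereas a bound on its
second moment is not.
\end{enumerate}

\section{Related Work}

For targets that are linear in the features, the asymptotic risk of ridge
regression was found in \cite{DW,HMRT}. There the terms with two resolvents are
obtained by differentiating a resolvent limit in an auxiliary parameter. Patil
and Du \cite{PD} allow arbitrary responses, for features that are linear images
of vectors with independent entries.

When teacher and student use different features, the formula studied here was
obtained for Gaussian covariates by Loureiro et al.\ \cite{Loureiro}. The closest
result to \cite{MTLL} is that of Schr\"oder, Dmitriev, Cui and Loureiro
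\cite{SDCL}, who prove the formula for centered, concentrated teacher and student
features. They first establish an anisotropic Marchenko--Pastur law and then
derive multi-resolvent equivalents. Other routes use higher-order deterministic
equivalents \cite{MS}, linearization and a matrix Dyson equation \cite{LP}, or a
resolvent comparison theorem together with generalized cross-validation
\cite{YMS}. These works control the error with high probability, and \cite{MS}
also reaches vanishing penalties. Like \cite{MTLL}, we consider the expected risk
at a fixed penalty. Recent work on general convex losses relies on a conditional
extension of the Gaussian min--max theorem \cite{YLTL}, or on a Hamilton--Jacobi
interpolation whose hypotheses exclude the squared loss \cite{ZLTL}.

Our proof borrows several known ideas. Combining optimality conditions with
leave-one-out expansions to get scalar equations for the error is the method of
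El Karoui et al.\ \cite{EBBLY,EK18}; see \cite{CS} for non-rigorous cavity
derivations that include kernel ridge regression. Mourtada and Rosasco \cite{MR}
use exchangeability and the Sherman--Morrison formula to give an elementary upper
bound on the expected ridge risk. The argument of Lemma~\ref{lem:moments} is
standard \cite{EK09}, and Lemma~\ref{lem:leverage} is a short form of the
classical self-consistent trace argument \cite{SB,BZ}. Choosing a test function
so that an identity produces the quantity of interest is the principle of Stein's
method \cite{Stein}. What we add is the test function \eqref{eq:g}, which yields
the exact asymptotic risk in one step. We are not aware of an earlier proof along
these lines.

\paragraph{Notation}
Vectors are bold. We write $\|\cdot\|$ for the Euclidean and operator norms,
$\preceq$ for the order on symmetric matrices, and
$\|X\|_{L^p}=(\E|X|^p)^{1/p}$.

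\paragraph{Organization}
Section~\ref{sec:setting} describes the model, Section~\ref{sec:results} states
the theorem and specializes it to linear reservoirs, and
Section~\ref{sec:conclusion} concludes. The whole proof is in
Appendix~\ref{app:proof}.

\section{Problem Setting}\label{sec:setting}

We use the model and notation of \cite{MTLL}.

\paragraph{Data.}
The training pairs $(\bu_i,\by_i)_{i\le N}$ and the test pair $(\bu',\by')$ are
independent copies of a pair $(\bu,\by)\in\R^T\times\R^q$.

\begin{definition}[Noisy linear model]\label{def:model}
The output is $\by=\Theta_*^\top\bu+\boldsymbol\epsilon$. Here
$\Theta_*\in\R^{T\times q}$ is deterministic, $\bu$ has finite second moments,
and $\boldsymbol\epsilon$ is independent of $\bu$, with i.i.d.\ centered entries
of variance $\sigma^2$.
\end{definition}

\paragraph{Representation and readout.}
A deterministic map $F:\R^T\to\R^n$ produces the features $\bz=F(\bu)$. Let $U$,
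$Z$ and $Y$ have columns $\bu_i$, $\bz_i$ and $\by_i$. For a fixed $\lambda>0$,
the ridge prediction at $\bz'=F(\bu')$ is
\[
  \hat\by'=\frac1N YZ^\top Q\,\bz',\qquad
  Q:=\Big(\frac1N ZZ^\top+\lambda I_n\Big)^{-1}.
\]

\begin{definition}[Risk, bias and variance]\label{def:risk}
With expectations over both training and test data, set
\[
  \mathcal R:=\frac1q\E\|\by'-\hat\by'\|^2,\quad
  \mathcal B^2:=\frac1q\E\Big\|\Theta_*^\top\bu'-\frac1N\Theta_*^\top UZ^\top Q\bz'\Big\|^2,\quad
  \mathcal V:=\frac{\sigma^2}{N^2}\E\|Z^\top Q\bz'\|^2 .
\]
\end{definition}

\section{Main Technical Results}\label{sec:results}

\subsection{The asymptotic risk}

Write $\Sigma_u=\E[\bu\bu^\top]$, $\Sigma_z=\E[\bz\bz^\top]$ and
$\Sigma_{uz}=\E[\bu\bz^\top]$.

\paragraph{Assumptions.}
The first two assumptions are those of \cite{MTLL}.

\begin{assumption}[Concentration]\label{as:conc}
We have $\|\E\bz\|=O(1)$, and there are constants $C,c>0$, independent of $n$,
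such that $\mathbb P(|f(\bz)-\E f(\bz)|\ge t)\le Ce^{-ct^2}$ for all $t\ge0$ and
all $1$-Lipschitz $f:\R^n\to\R$.
\end{assumption}

\begin{assumption}[Proportional regime]\label{as:prop}
$n,N\to\infty$ with $n/N\to\gamma\in(0,\infty)$.
\end{assumption}

The proof in \cite[Appendix A.2]{MTLL} also takes $\Theta_*$ to be fixed, takes
the second moments of $\bu$ to be independent of $n$, and applies a sub-Gaussian
norm bound to $U$. We replace these conventions with a weaker condition, under
which $T$, $q$, $\Theta_*$ and the law of $\bu$ may all vary with $n$.

\begin{assumption}[Signal]\label{as:signal}
The coordinates $s^{(j)}:=(\Theta_*^\top\bu)_j$ satisfy
\[
  \eta(M):=\sup_n\frac1q\sum_{j=1}^q
  \E\big[(s^{(j)})^2\,\mathbf 1\{|s^{(j)}|>M\}\big]\longrightarrow0
  \qquad\text{as }M\to\infty .
\]
\end{assumption}

This is automatic when $\Theta_*$ and the law of $\bu$ are fixed. It also holds
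in growing dimension when $\bu$ is uniformly sub-Gaussian with bounded mean and
the columns of $\Theta_*$ have bounded norm.

\paragraph{Asymptotic expressions.}
Define $\delta\ge0$, $\bar Q$ and $\alpha$ by
\[
  \bar Q:=\Big(\frac{\Sigma_z}{1+\delta}+\lambda I_n\Big)^{-1},\qquad
  \delta=\frac1N\Tr(\Sigma_z\bar Q),\qquad
  \alpha:=\frac{\Tr(\Sigma_z\bar Q\Sigma_z\bar Q)}{N(1+\delta)^2}.
\]
In terms of $\kappa:=\lambda(1+\delta)$ and
$H:=\Sigma_z(\Sigma_z+\kappa I_n)^{-1}$, these definitions read
\begin{equation}\label{eq:H}
  \bar Q=(1+\delta)(\Sigma_z+\kappa I_n)^{-1},\qquad
  \frac{\delta}{1+\delta}=\frac1N\Tr H,\qquad
  \alpha=\frac1N\Tr H^2 .
\end{equation}
The middle equation has exactly one solution $\delta\ge0$, because its left side
increases from $0$ to $1$ while its right side is nonincreasing and tends to $0$.
Since $0\preceq H\preceq I_n$ and $\bar Q\preceq\lambda^{-1}I_n$,
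\begin{equation}\label{eq:alpha}
  0\le\alpha\le\frac{\delta}{1+\delta},\qquad
  \frac1{1-\alpha}\le1+\delta\le1+\frac{\Tr\Sigma_z}{\lambda N}.
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{MTLL}}]\label{thm:main}
In the model of Definition~\ref{def:model}, under
Assumptions~\ref{as:conc}--\ref{as:signal}, we have
$\mathcal R=\mathcal B^2+\mathcal V+\sigma^2$ and
\[
  \mathcal B^2-\bar{\mathcal B}^2\to0,\qquad
  \mathcal V-\sigma^2\frac{\alpha}{1-\alpha}\to0,
\]
where
\begin{align*}
  \bar{\mathcal B}^2:=\frac1{q(1-\alpha)}\Big(
  \Tr(\Theta_*^\top\Sigma_u\Theta_*)
  &-\frac2{1+\delta}\Tr(\Theta_*^\top\Sigma_{uz}\bar Q\Sigma_{uz}^\top\Theta_*)\\
  &+\frac1{(1+\delta)^2}
   \Tr(\Theta_*^\top\Sigma_{uz}\bar Q\Sigma_z\bar Q\Sigma_{uz}^\top\Theta_*)\Big).
\end{align*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}. We reduce to a scalar target, find the limits of
two quadratic forms, and insert them into the normal equations.
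\end{proof}

The factor $1/q$ is absent from the statement in \cite{MTLL}. It is present in
their definition of the risk and in the decomposition of their Appendix~A.1, so
we have restored it.

\begin{remark}[Scope of the proof]
Concentration is used only through the two moment bounds of
Lemma~\ref{lem:moments}, and the linearity of the signal in $\bu$ is used only to
write $\bar{\mathcal B}^2$ in terms of $\Sigma_u$ and $\Sigma_{uz}$. The error is
$O(N^{-1/2})$ for the variance. By \eqref{eq:rate}, it is $O(N^{-1/2}\log N)$ for
the bias when the signal is uniformly sub-Gaussian.
\end{remark}

\begin{remark}[A condition on the signal is needed]\label{rem:sharp}
Assumption~\ref{as:signal} cannot be weakened to a bound on second moments. Take
$\bz\sim\mathcal N(0,I_n)$, an independent uniform sign $\xi$, and
\[
  s=\xi\,\mathbf 1\{\|\bz\|\le1\}\big/\sqrt{\mathbb P(\|\bz\|\le1)} .
\]
Let $\bu=(\bz,s)$, let $F$ keep the first $n$ coordinates, and let $\Theta_*$
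select the last one. Then $\Sigma_u=I_{n+1}$ and
$\bar{\mathcal B}^2=1/(1-\alpha)$, where $\alpha=(n/N)(1+\kappa)^{-2}$ stays away
from $0$ because $\kappa\le\lambda+n/N$. Averaging over the signs, however, gives
$\mathcal B^2=1+N^{-1}\E[s_1^2\|Q\bz_1\|^2]\le1+1/(\lambda^2N)$.
\end{remark}

\subsection{Application to linear reservoirs}

A linear echo state network with given weights has $\bz=S\bu$, where
$S=[W^{T-1}\mathbf w_{\rm in},\dots,W\mathbf w_{\rm in},\mathbf w_{\rm in}]$.
Theorem~\ref{thm:main} then takes the spectral form used in \cite{MTLL}. We do
not revisit the further average over random weights considered there.

\begin{corollary}[Linear representations]
Let $\bz=S\bu$ with $S$ deterministic, and let $(\mu_i,\mathbf p_i)_{i\le T}$ be
orthonormal eigenpairs of $G:=\Sigma_u^{1/2}S^\top S\Sigma_u^{1/2}$. The
quantities in Theorem~\ref{thm:main} are
\[
  \bar{\mathcal B}^2=\frac1{q(1-\alpha)}\sum_{i=1}^T
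  \frac{\kappa^2}{(\mu_i+\kappa)^2}\|\Theta_*^\top\Sigma_u^{1/2}\mathbf p_i\|^2,
  \qquad
  \alpha=\frac1N\sum_{i=1}^T\frac{\mu_i^2}{(\mu_i+\kappa)^2}.
\]
\end{corollary}

\begin{proof}
Put $\tilde S=S\Sigma_u^{1/2}$. The matrices $\Sigma_z=\tilde S\tilde S^\top$ and
$G=\tilde S^\top\tilde S$ have the same nonzero eigenvalues, which gives
$\alpha$. The three traces in $\bar{\mathcal B}^2$ combine into
$\Tr(\Theta_*^\top\Sigma_u^{1/2}P^2\Sigma_u^{1/2}\Theta_*)$, where
$P=I_T-\tilde S^\top(\tilde S\tilde S^\top+\kappa I_n)^{-1}\tilde S
=\kappa(G+\kappa I_T)^{-1}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The risk formula of \cite{MTLL} follows from the normal equations and the removal
of one sample. The proof also explains the factor $1/(1-\alpha)$. Each sample
moves the estimator in proportion to its leave-one-out residual, and the mean
square of that residual is asymptotically the risk. A fraction $\alpha$ of the
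risk is thus generated by the risk itself.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Write $\Sigma=\Sigma_z$ and $I=I_n$. Implied constants depend only on $\lambda$,
on the constants in Assumption~\ref{as:conc}, and on an upper bound for $n/N$.

\subsection{Decomposition}

Let $\mathcal E=[\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_N]$. Then
\[
  \by'-\hat\by'=\Big(\Theta_*^\top\bu'-\frac1N\Theta_*^\top UZ^\top Q\bz'\Big)
  -\frac1N\mathcal EZ^\top Q\bz'+\boldsymbol\epsilon'.
\]
The noise variables are centered and independent of each other and of the inputs.
The three terms are therefore orthogonal in $L^2$, and
$\mathcal R=\mathcal B^2+\mathcal V+\sigma^2$.

We express $\mathcal B^2$ and $\mathcal V$ through one scalar problem. Let $s$ be
any square-integrable real variable, jointly distributed with $\bz$, and let
$(\bz_i,s_i)_{i\le N}$ be independent copies of $(\bz,s)$. For deterministic
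$\bx\in\R^n$, put
\[
  \ell(\bx):=\E(s-\bz^\top\bx)^2=\E s^2-2\bb^\top\bx+\bx^\top\Sigma\bx,
  \qquad \bb:=\E[s\bz].
\]
Define the trained and population weights, and the quantities to be compared, by
\[
  \hw:=\frac1NQ\sum_{i}s_i\bz_i,\qquad
  \bw:=(\Sigma+\kappa I)^{-1}\bb,\qquad
  r(s):=\E\,\ell(\hw),\qquad
  \bar r(s):=\frac{\ell(\bw)}{1-\alpha}.
\]
Let $\xi$ be a uniform sign independent of $\bz$, for which $\bb=\bw=0$.
Definition~\ref{def:risk} and the identity $\bw=\bar Q\bb/(1+\delta)$ give
\begin{equation}\label{eq:reduce}
  \mathcal B^2=\frac1q\sum_jr(s^{(j)}),\quad
  \bar{\mathcal B}^2=\frac1q\sum_j\bar r(s^{(j)}),\quad
  \mathcal V=\sigma^2\big(r(\xi)-1\big),\quad
  \bar r(\xi)=\frac1{1-\alpha}.
\end{equation}
The vector $\hw$ minimizes $\frac1N\sum_i(s_i-\bz_i^\top\bx)^2+\lambda\|\bx\|^2$,
and $\bw$ minimizes $\ell(\bx)+\kappa\|\bx\|^2$. Comparing with $\bx=0$ gives
\begin{equation}\label{eq:apriori}
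  \lambda\|\hw\|^2\le\frac1N\sum_is_i^2,\qquad
  \ell(\bw)+\kappa\|\bw\|^2\le\E s^2 .
\end{equation}

\subsection{Asymptotic regime}

\paragraph{Step 1: Moments.}

\begin{lemma}\label{lem:moments}
For deterministic $\bx\in\R^n$ and $A\in\R^{n\times n}$,
\[
  \|\bz^\top\bx\|_{L^4}=O(\|\bx\|),\qquad
  \|\bz^\top A\bz-\Tr(\Sigma A)\|_{L^2}=O(\sqrt N\,\|A\|).
\]
In particular, $\|\Sigma\|$, $\frac1N\Tr\Sigma$, $\delta$ and $(1-\alpha)^{-1}$
are $O(1)$.
\end{lemma}

\begin{proof}
Integrating the tail in Assumption~\ref{as:conc} gives a constant $K$ with
$\|f(\bz)-\E f(\bz)\|_{L^4}\le K$ for all $1$-Lipschitz $f$. Taking $f$ linear
and using $\|\E\bz\|=O(1)$ proves the first bound. The last sentence follows from
it and \eqref{eq:alpha}.

The symmetric part of $A$ is a difference of two positive semidefinite matrices
of norm at most $\|A\|$, so for the second bound we may assume
$0\preceq A\preceq I$. Then $X=\|A^{1/2}\bz\|$ is a $1$-Lipschitz function of
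$\bz$, with mean $m\le(\Tr\Sigma)^{1/2}=O(\sqrt N)$. Hence
\[
  \|X^2-\E X^2\|_{L^2}\le\|X^2-m^2\|_{L^2}
  =\|(X-m)^2+2m(X-m)\|_{L^2}\le K^2+2mK.\qedhere
\]
\end{proof}

\paragraph{Step 2: Two quadratic forms.}
Write $X\approx X'$ when $\|X-X'\|_{L^2}=O(N^{-1/2})$. This relation is preserved
by sums, by averages, and by multiplication by uniformly bounded random
variables. Let $Q_{-i}=(\frac1N\sum_{j\ne i}\bz_j\bz_j^\top+\lambda I)^{-1}$. By
the Sherman--Morrison formula, $Q_{-i}-Q$ has rank at most one,
$0\preceq Q\preceq Q_{-i}\preceq\lambda^{-1}I$, and
\begin{equation}\label{eq:SM}
  Q\bz_i=\frac{Q_{-i}\bz_i}{1+\frac1N\bz_i^\top Q_{-i}\bz_i}.
\end{equation}

\begin{lemma}\label{lem:leverage}
Let $h_{k,i}:=\frac1N\bz_i^\top H^kQ\bz_i$. Then $0\le h_{0,i}\le1$,
$\;h_{0,i}\approx\delta/(1+\delta)$ and $h_{1,i}\approx\alpha$.
\end{lemma}

\begin{proof}
For $k=0,1,2$, put $t_k=\frac1N\Tr(\Sigma H^kQ)$ and
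$a_{k,i}=\frac1N\bz_i^\top H^kQ_{-i}\bz_i$. The matrices $\Sigma H^k$ are positive
semidefinite and decrease with $k$, so
$0\le t_2\le t_1\le t_0\le\Tr\Sigma/(\lambda N)=O(1)$.

By Lemma~\ref{lem:moments}, applied conditionally on $Q_{-i}$, we have
$a_{k,i}\approx\frac1N\Tr(\Sigma H^kQ_{-i})$. This differs from $t_k$ by at most
$\|\Sigma\|/(\lambda N)$, so $a_{k,i}\approx t_k$. As $a_{0,i}\ge0$, equation
\eqref{eq:SM} gives $h_{0,i}\in[0,1]$ and
\begin{equation}\label{eq:h}
  h_{k,i}=\frac{a_{k,i}}{1+a_{0,i}}\approx\frac{t_k}{1+t_0},
\end{equation}
the difference being at most $|a_{k,i}-t_k|+t_k|a_{0,i}-t_0|$.

Now average over $i$. Since $\frac1NQZZ^\top=I-\lambda Q$ and
$\lambda H=\Sigma(I-H)/(1+\delta)$, we get for $k=1,2$
\[
  \frac{t_k}{1+t_0}\approx\frac1N\Tr\big(H^k(I-\lambda Q)\big)
  =\frac1N\Tr H^k-\frac{t_{k-1}-t_k}{1+\delta}.
\]
Multiplying by $1+\delta$ and rearranging,
\begin{equation}\label{eq:t}
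  \frac{1+\delta}N\Tr H^k-t_{k-1}\approx\frac{t_k}{1+t_0}\,(\delta-t_0).
\end{equation}
For $k=1$ the left side is $\delta-t_0$, by \eqref{eq:H}. The factor
$1-t_1/(1+t_0)\ge1/(1+t_0)$ is bounded away from zero, so $t_0\approx\delta$. The
case $k=2$ of \eqref{eq:t} then gives $t_1\approx(1+\delta)\alpha$. Substituting
both into \eqref{eq:h} finishes the proof.
\end{proof}

\paragraph{Step 3: An equation for the risk.}

\begin{proposition}\label{prop:key}
If $|s|\le1$, then $r(s)-\bar r(s)=O(N^{-1/2})$.
\end{proposition}

\begin{proof}
Define the test function
\begin{equation}\label{eq:g}
  g(\bx):=H(\bx+\bw)-2\bw .
\end{equation}
Because $\bb=(\Sigma+\kappa I)\bw$, for every $\bx$ we have
\begin{equation}\label{eq:factor}
  \ell(\bx)-\ell(\bw)=(\bx-\bw)^\top\big(\Sigma(\bx+\bw)-2\bb\big)
  =\big(\kappa\bx+\Sigma\bx-\bb\big)^\top g(\bx).
\end{equation}

Remove the first sample: let $\bv=\frac1NQ_{-1}\sum_{i\ge2}s_i\bz_i$, which is
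independent of $(\bz_1,s_1)$, and let $e=s_1-\bz_1^\top\bv$. From
$Q^{-1}=Q_{-1}^{-1}+\frac1N\bz_1\bz_1^\top$ we get
$\hw=\bv+\frac eNQ\bz_1$. Writing $h_k=h_{k,1}$, it follows that
\[
  s_1-\bz_1^\top\hw=(1-h_0)e,\qquad
  \bz_1^\top g(\hw)=\bz_1^\top g(\bv)+h_1e .
\]
The normal equations are $\lambda\hw=\frac1N\sum_i(s_i-\bz_i^\top\hw)\bz_i$. Take
the inner product with $(1+\delta)g(\hw)$, and then the expectation. By symmetry
all $N$ terms contribute equally, so
\begin{equation}\label{eq:exact}
  \kappa\,\E\big[\hw^\top g(\hw)\big]
  =\E\Big[(1+\delta)(1-h_0)\,\big(e\,\bz_1^\top g(\bv)+h_1e^2\big)\Big].
\end{equation}

By \eqref{eq:apriori}, which applies to $\bv$ in the same way, the vectors $\hw$,
$\bv$ and $\bw$ lie in the ball of radius $\lambda^{-1/2}$.
Lemma~\ref{lem:moments}, applied conditionally on $\bv$, shows that $e$ and
$\bz_1^\top g(\bv)$ are $O(1)$ in $L^4$. By Lemma~\ref{lem:leverage}, the bounded
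variable $\rho=(1+\delta)(1-h_0)$ satisfies $\rho\approx1$ and
$\rho h_1\approx\rho\alpha\approx\alpha$. The Cauchy--Schwarz inequality
therefore turns \eqref{eq:exact} into
\begin{align*}
  \kappa\,\E\big[\hw^\top g(\hw)\big]
  &=\E\big[e\,\bz_1^\top g(\bv)+\alpha e^2\big]+O(N^{-1/2})\\
  &=\E\big[(\bb-\Sigma\bv)^\top g(\bv)+\alpha\,\ell(\bv)\big]+O(N^{-1/2}),
\end{align*}
where the second line averages over $(\bz_1,s_1)$ with $\bv$ fixed.

We may replace $\bv$ by $\hw$ in the last expectation. Indeed, the integrand is
an $O(1)$-Lipschitz function of $\bv$ on the ball, since
$\|\bb\|\le\|\bw\|\,\|\Sigma+\kappa I\|=O(1)$. Moreover,
$\lambda\|Q\bz_1\|^2\le\bz_1^\top Q\bz_1\le N$ gives
$\|\hw-\bv\|\le|e|/\sqrt{\lambda N}$. After this replacement, \eqref{eq:factor}
yields
\[
  r(s)-\ell(\bw)=\alpha\,r(s)+O(N^{-1/2}).
\]
Dividing by $1-\alpha$ proves the proposition.
\end{proof}

\subsection{Variance and bias terms}

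For the variance, apply Proposition~\ref{prop:key} to $s=\xi$. By
\eqref{eq:reduce},
\[
  \mathcal V=\sigma^2\Big(\frac1{1-\alpha}-1+O(N^{-1/2})\Big)
  =\sigma^2\Big(\frac{\alpha}{1-\alpha}+O(N^{-1/2})\Big).
\]

For the bias, we truncate. Both $\hw$ and $\bw$ are linear in the target, so
$\sqrt{r}$ and $\sqrt{\bar r}$ are seminorms in $s$. Both are $O(\|s\|_{L^2})$,
by \eqref{eq:apriori} and $\ell(\hw)\le2\E s^2+2\|\Sigma\|\|\hw\|^2$. Replacing
$s$ by $s_M=s\,\mathbf 1\{|s|\le M\}$ thus changes $r$ and $\bar r$ by
$O(\|s\|_{L^2}\|s-s_M\|_{L^2})$. Proposition~\ref{prop:key}, applied to $s_M/M$,
now gives
\[
  r(s)-\bar r(s)=O\big(M^2N^{-1/2}+\|s\|_{L^2}\|s-s_M\|_{L^2}\big).
\]
Average this over $s=s^{(1)},\dots,s^{(q)}$, and use \eqref{eq:reduce} and the
Cauchy--Schwarz inequality:
\begin{equation}\label{eq:rate}
  \mathcal B^2-\bar{\mathcal B}^2
  =O\Big(M^2N^{-1/2}+\sqrt{\eta(0)\,\eta(M)}\Big).
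\end{equation}
Here $\eta(0)\le M^2+\eta(M)$ is finite by Assumption~\ref{as:signal}. Letting
$N\to\infty$ and then $M\to\infty$ completes the proof of
Theorem~\ref{thm:main}. \qed

\end{document}
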